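\documentclass[reprint,amsmath,amssymb,aps,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\rr}{\mathbf r}
\newcommand{\MC}{\mathfrak M_\epsilon^{\mathrm C}}
\newcommand{\ME}{\mathfrak M_\epsilon^{\mathrm{EACC}}}
\newcommand{\MSR}{\mathfrak M_{\epsilon,\mathrm{SR}}^{\mathrm{EACC}}}

\begin{document}

\title{A Short Proof of Quantum Advantage in Private Hypothesis Testing with One Entangled Qubit Pair and One Classical Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jung, Nam, and Lee showed that one entangled qubit pair and one classical bit per user suffice to outperform every classical locally differentially private mechanism in two hypothesis-testing problems. For an input alphabet of size $v\ge3$, they bound the high-privacy ratio of the error exponents from below by an explicit $f(v)\ge5/4$, which tends to $3/2$. We give a short proof of this theorem that works with distances between points. Privacy follows from a bound on the diameter of a point set, and both error exponents follow from one trace norm. The point set is a unit tetrahedron in which the edges between the less populated vertices are shortened by a single rule. No coordinates, exact error exponents, or asymptotic expansions are needed, and the classical upper bound is proved directly. The argument gives the ratio $e^{-2\epsilon}f(v)$ at every privacy level $\epsilon>0$.
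\end{abstract}

\maketitle

\section{Introduction}

Under local differential privacy (LDP)~\cite{kasiviswanathan2011,duchi2013,kairouz2016}, a server must learn about a population from reports that each reveal little about their sender. The best accuracy available at a given privacy level is called the privacy--utility tradeoff (PUT).

Quantum reports do not improve the PUT for binary data~\cite{yoshida2020}, but they can for larger alphabets. Nam, Park, Lee, and Bae~\cite{nam2026} found such an improvement in hypothesis testing, and Yoshida~\cite{yoshida2026} determined the classical and quantum PUTs of their problems in the high-privacy limit. Jung, Nam, and Lee~\cite{jung2026} then replaced quantum reports by entanglement-assisted classical communication (EACC). Their main theorem~\cite[Thm.~4]{jung2026} gives an explicit advantage for every alphabet size $v\ge3$ when a user has one entangled qubit pair and sends one bit.

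Their proof assigns a unit Bloch vector to each input. It finds the exact privacy threshold from an eigenvalue problem, evaluates the relative entropy and the Chernoff information by spectral decomposition, and expands the results at high privacy. It then gives four families of constellations, three of them in coordinates, and finds the smallest inner product in each. The classical PUTs are taken from~\cite{yoshida2026}.

Two observations make these calculations unnecessary. First, the difference of any two states that the server must distinguish is a multiple of a unitary, so its trace norm is a Euclidean distance. Standard trace-norm inequalities then give both exponents with the required constants. Second, once the vectors are not required to have unit length, they can be centered by a translation, and their lengths can be read off from their mutual distances. It is then enough to specify the edge lengths of a tetrahedron, which we do by one rule for all $v$. We also bound the classical PUTs by an elementary argument, so the proof does not rely on any result of~\cite{jung2026,yoshida2026,nam2026}.

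The binary qubit measurements, the random relabeling of the inputs, and the use of a deformed tetrahedron are ideas of~\cite{jung2026}. For $v\not\equiv3\pmod4$, our rule in fact reproduces their constellations up to similarity. Our contribution is the simpler construction and analysis.

Sec.~\ref{sec:prelim} describes the model, and Sec.~\ref{sec:summary} states the results. Sec.~\ref{sec:main} contains the proofs, apart from the classical bound, which is in the Appendix. Sec.~\ref{sec:conclusion} gives closing remarks.

\section{Hypothesis-Testing Framework and Preliminaries}\label{sec:prelim}

\subsection{Notation and Standard Facts}

We write $[v]=\{1,\ldots,v\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for the trace norm. Alphabets and dimensions are finite, and logarithms are to base $e$. The relative entropy and the Chernoff information of states $\rho,\tau$ are
\begin{align}
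D(\rho\Vert\tau)&=\Tr[\rho(\log\rho-\log\tau)],\\
C(\rho,\tau)&=-\log\min_{s\in[0,1]}\Tr(\rho^s\tau^{1-s}).
\end{align}
We use the quantum Pinsker inequality~\cite{hiai1981} and Holevo's inequality~\cite{holevo1972} (see also~\cite{audenaert2007}). For all states $\rho,\tau$, they read
\begin{align}
D(\rho\Vert\tau)&\ge\tfrac12\|\rho-\tau\|_1^2,\label{eq:pinsker}\\
\Tr(\sqrt\rho\sqrt\tau)&\le\sqrt{1-\tfrac14\|\rho-\tau\|_1^2}
\le1-\tfrac18\|\rho-\tau\|_1^2.\label{eq:holevo}
\end{align}
Bounds of this kind have been applied to private testing before, for example in~\cite{cheng2024}. Taking $s=1/2$ and using $-\log t\ge1-t$, we also have
\begin{equation}\label{eq:half}
C(\rho,\tau)\ge1-\Tr(\sqrt\rho\sqrt\tau).
\end{equation}

For points $\rr_1,\ldots,\rr_v$ of a Euclidean space, put
\begin{equation}
\Delta_h:=\sum_x|\rr_h-\rr_x|^2,\qquad
W:=\sum_{x<x'}|\rr_x-\rr_{x'}|^2.
\end{equation}
If $\sum_x\rr_x=0$, expanding the squares gives $\Delta_h=v|\rr_h|^2+\sum_x|\rr_x|^2$. Summing over $h$ then yields
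\begin{equation}\label{eq:centroid}
W=v\sum_x|\rr_x|^2,\qquad
2v^2|\rr_h|^2=2v\Delta_h-\sum_x\Delta_x.
\end{equation}

\subsection{Hypothesis-Testing Scenarios}

The users hold independent samples from a distribution on $[v]$. Fix $\eta\in(0,1]$, and for $h\in[v]$ let
\begin{equation}
P^{\eta,h}(x):=\eta\delta_{h,x}+\frac{1-\eta}{v}.
\end{equation}
In asymmetric testing, the null hypothesis $\{P^{\eta,h}\}_{h\in[v]}$ is tested against the uniform distribution. In symmetric testing, the server must determine $h$.

Suppose that input $x$ leaves the server with the state $Q_x$. Its states under the uniform distribution and under $P^{\eta,h}$ are
\begin{equation}
\omega_0=\frac1v\sum_xQ_x,\qquad
\omega_h=\eta Q_h+(1-\eta)\omega_0.
\end{equation}
The error exponents of the two tasks are~\cite{bjelakovic2005,li2016}
\begin{equation}
A_\eta=\min_hD(\omega_h\Vert\omega_0),\qquad
S_\eta=\min_{h\ne h'}C(\omega_h,\omega_{h'}).
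\end{equation}
Their suprema over a class $\mathfrak M$ of mechanisms are the PUTs $A_\eta[\mathfrak M]$ and $S_\eta[\mathfrak M]$.

\subsection{Classical and EACC Mechanisms}

The class $\MC$ consists of the $\epsilon$-LDP channels, those with $q(y|x)\le e^\epsilon q(y|x')$ for all $x,x',y$. Here $Q_x=\sum_yq(y|x)\proj y$. The output alphabet may have any size, so shared randomness can be treated as part of the output.

In an EACC protocol, each user shares a copy of a state $\sigma_{UB}$ with the server. On input $x$, the user measures $U$ with a positive operator-valued measure (POVM) $\{\Lambda_{y|x}\}_y$ and reports $y$. Thus
\begin{equation}
Q_x=\sum_y\proj y\otimes\Tr_U[(\Lambda_{y|x}\otimes I)\sigma_{UB}].
\end{equation}

\begin{definition}[{\cite{jung2026}}]\label{def:mldp}
A protocol has $\epsilon$-measurement local differential privacy ($\epsilon$-MLDP) if
\[
\Tr[(\Lambda_{y|x}\otimes M)\rho_{UE}]\le e^\epsilon\Tr[(\Lambda_{y|x'}\otimes M)\rho_{UE}]
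\]
for all $x,x',y$, all systems $E$, all states $\rho_{UE}$, and all POVM elements $M$ on $E$.
\end{definition}

This holds whenever $\Lambda_{y|x}\le e^\epsilon\Lambda_{y|x'}$ for all $x,x',y$, because a tensor product of positive operators is positive.

Let $\ME(k,d)$ be the class of $\epsilon$-MLDP protocols with $k$ messages and $\dim U=\dim B=d$, and let $\ME$ be the union of these classes. In the class $\MSR(k,d)$, each user draws a protocol from $\ME(k,d)$ at random. The draw is known to the server and is independent of the inputs and of the other draws.

\section{Summary of Main Results}\label{sec:summary}

With $m=\lfloor v/4\rfloor$, the constant of~\cite{jung2026} is
\begin{equation}\label{eq:f}
f(v)=
\begin{cases}
\dfrac32,&v=4m,\\[7pt]
\dfrac{3(4m+1)}{4(2m+1)},&v=4m+1,\\[9pt]
\dfrac{3m+1}{2m+1},&v=4m+2,\\[7pt]
\dfrac{3(m+1)(4m+3)}{2(2m+1)(2m+3)},&v=4m+3.
\end{cases}
\end{equation}

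\begin{theorem}\label{thm:main}
For all $v\ge3$, $\eta\in(0,1]$, and $\epsilon>0$,
\begin{align}
\frac{A_\eta[\ME(2,2)]}{A_\eta[\MC]}&\ge e^{-2\epsilon}f(v),\label{eq:mainA}\\
\frac{S_\eta[\MSR(2,2)]}{S_\eta[\MC]}&\ge e^{-2\epsilon}f(v).\label{eq:mainS}
\end{align}
The constant satisfies $f(v)\ge5/4$, and $f(v)\to3/2$ as $v\to\infty$.
\end{theorem}

Taking the limit inferior as $\epsilon\to0$ gives \cite[Thm.~4]{jung2026} in full. As in that theorem, the asymmetric bound uses no shared randomness. Theorem~\ref{thm:main} also shows that the advantage is strict for all $v\ge3$ and all $\eta$ as soon as $\epsilon<\frac12\log\frac54\approx0.11$. The proof occupies Secs.~\ref{sec:protocol}--\ref{sec:comparison} and the Appendix.

The same protocol also shows that one bit is asymptotically optimal when more entanglement is available.

\begin{theorem}\label{thm:onebit}
For $v\ge3$, $\eta\in(0,1]$, and $d\ge2^{\lceil(v-2)/2\rceil}$,
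\begin{equation}
\lim_{\epsilon\to0}\frac{A_\eta[\ME(2,d)]}{A_\eta[\ME]}
=\lim_{\epsilon\to0}\frac{S_\eta[\ME(2,d)]}{S_\eta[\ME]}=1.
\end{equation}
\end{theorem}

This is \cite[Thm.~3]{jung2026}, with the required dimension halved for even $v$. Its proof, in Sec.~\ref{sec:onebit}, quotes the quantum upper bound of~\cite{yoshida2026}. It is not needed for Theorem~\ref{thm:main}.

\section{EACC Protocol Construction and Analysis}\label{sec:main}

We first turn a point set of diameter at most one into a protocol. We then choose the point set and compare the outcome with the classical PUTs.

\subsection{Protocol Construction and Error Exponents}\label{sec:protocol}

Call $\rr_1,\ldots,\rr_v\in\mathbb R^3$ an \emph{admissible constellation} if
\begin{equation}
\sum_x\rr_x=0,\qquad|\rr_x-\rr_{x'}|\le1\quad\text{for all }x,x'.
\end{equation}
The points may coincide and may have different norms. Since $\rr_x$ is the average of the vectors $\rr_x-\rr_{x'}$, we have $|\rr_x|\le1$.

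Let $H(\rr):=r_1\sigma_1+r_2\sigma_2+r_3\sigma_3$, where the $\sigma_i$ are the Pauli matrices. We use only that $H$ is a linear map into Hermitian matrices with
\begin{equation}\label{eq:clifford}
H(\rr)^2=|\rr|^2I.
\end{equation}
In the protocol $\Gamma$, the shared state is $(|00\rangle+|11\rangle)/\sqrt2$, the messages are $y=\pm1$, and
\begin{equation}
\Lambda_{y|x}:=\tfrac12\bigl(I+y\mu H(\rr_x)^T\bigr),\qquad\mu:=1-e^{-\epsilon}.
\end{equation}
In the protocol $\Gamma^{\mathrm{perm}}$, each user shares a uniformly random permutation $\pi$ of $[v]$ with the server and runs $\Gamma$ on $\pi(x)$.

\begin{lemma}\label{lem:protocol}
For every admissible constellation, $\Gamma\in\ME(2,2)$, $\Gamma^{\mathrm{perm}}\in\MSR(2,2)$, and
\begin{equation}
A_\eta(\Gamma)\ge\frac{\eta^2\mu^2}{2}\min_h|\rr_h|^2,\quad
S_\eta(\Gamma^{\mathrm{perm}})\ge\frac{\eta^2\mu^2W}{4v(v-1)}.
\end{equation}
\end{lemma}

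\begin{proof}
By Eq.~\eqref{eq:clifford}, every eigenvalue of $H(\rr)$ has modulus $|\rr|$. Hence $\Lambda_{y|x}\ge\frac{1-\mu}{2}I$, so these operators form POVMs. Since $|\rr_x-\rr_{x'}|\le1$,
\[
\Lambda_{y|x}-\Lambda_{y|x'}\le\frac\mu2I\le\frac{\mu}{1-\mu}\Lambda_{y|x'}=(e^\epsilon-1)\Lambda_{y|x'}.
\]
This proves $\epsilon$-MLDP for $\Gamma$ and for each of its relabelings.

For the chosen shared state, $\Tr_U[(M\otimes I)\sigma_{UB}]=M^T/2$. With $Z:=\sum_yy\proj y$, it follows that $Q_x=\frac14(I+\mu Z\otimes H(\rr_x))$, and so
\[
\omega_0=\tfrac14I,\qquad\omega_h=\tfrac14\bigl(I+\eta\mu Z\otimes H(\rr_h)\bigr).
\]
All four eigenvalues of $Z\otimes H(\rr)$ have modulus $|\rr|$. Therefore
\begin{equation}\label{eq:isometry}
\begin{aligned}
\|\omega_h-\omega_0\|_1&=\eta\mu|\rr_h|,\\
\|\omega_h-\omega_{h'}\|_1&=\eta\mu|\rr_h-\rr_{h'}|.
\end{aligned}
\end{equation}
The bound on $A_\eta(\Gamma)$ now follows from Eq.~\eqref{eq:pinsker}.

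Under $\Gamma^{\mathrm{perm}}$ and hypothesis $h$, the server holds $\Omega_h=\mathbb E_\pi[\proj\pi\otimes\omega_{\pi(h)}]$. For $h\ne h'$, Eqs.~\eqref{eq:half}, \eqref{eq:holevo}, and~\eqref{eq:isometry} give
\begin{align*}
C(\Omega_h,\Omega_{h'})&\ge1-\mathbb E_\pi\Tr\bigl(\sqrt{\omega_{\pi(h)}}\sqrt{\omega_{\pi(h')}}\bigr)\\
&\ge\frac{\eta^2\mu^2}{8}\,\mathbb E_\pi|\rr_{\pi(h)}-\rr_{\pi(h')}|^2.
\end{align*}
The pair $\{\pi(h),\pi(h')\}$ is uniformly distributed, so the last expectation is $W/\binom v2$.
\end{proof}

\subsection{Geometric Design by Edge Lengths}\label{sec:geometry}

Lemma~\ref{lem:protocol} asks for points that are all far from their centroid. By Eq.~\eqref{eq:centroid}, they are equally far from it when the sums $\Delta_h$ are equal. If the inputs are spread evenly over a regular unit tetrahedron, these sums differ by at most one. We remove the difference by shortening the edges between the less populated vertices, whenever there are such edges.

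Write $v=4b-\ell$ with $b=\lceil v/4\rceil$ and $\ell\in\{0,1,2,3\}$, and set
\begin{equation}
N_v:=v(v-b)-(b-1)\mathbf 1\{\ell=1\}.
\end{equation}

\begin{lemma}\label{lem:geometry}
For every $v\ge3$, there is an admissible constellation with $|\rr_h|^2\ge N_v/(2v^2)$ for all $h$, and hence with $W\ge N_v/2$.
\end{lemma}

\begin{proof}
Place $b$ inputs at each of $4-\ell$ \emph{heavy} vertices of a tetrahedron, and $b-1$ inputs at each of the other $\ell$ \emph{light} vertices. Give every edge length one, except that an edge joining two light vertices has length $\lambda$, where
\begin{equation}\label{eq:lambda}
(\ell-1)(b-1)(1-\lambda^2)=1.
\end{equation}
Such edges occur only if $\ell\ge2$. Then $v\ge3$ forces $b\ge2$, so Eq.~\eqref{eq:lambda} has a solution $\lambda\in[0,1)$. The tetrahedron, possibly degenerate, exists: for $\ell=2$ it consists of two unit equilateral triangles folded along a common edge, and for $\ell=3$ it is a pyramid with unit lateral edges over an equilateral triangle of side $\lambda$. Translate it so that $\sum_x\rr_x=0$. The constellation is then admissible.

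An input $h$ at a heavy vertex has $\Delta_h=v-b$. For an input at a light vertex, there are $v-b+1$ inputs at other vertices. If $\ell\ge2$, then $(\ell-1)(b-1)$ of them are at distance $\lambda$ rather than one, and Eq.~\eqref{eq:lambda} gives $\Delta_h=v-b$ again. If $\ell=1$, the $b-1$ inputs at the light vertex have $\Delta_h=v-b+1$. Thus Eq.~\eqref{eq:centroid} yields
\[
2v^2|\rr_h|^2\ge2v(v-b)-\sum_x\Delta_x=N_v
\]
and $W=v\sum_x|\rr_x|^2\ge N_v/2$.
\end{proof}

\subsection{Comparison with Classical LDP Mechanisms}\label{sec:comparison}

Let $T_v:=\lfloor v/2\rfloor\lceil v/2\rceil$. The following bounds agree to leading order with the classical PUTs found in \cite[Thm.~3.3]{yoshida2026}. A direct proof is given in the Appendix.

\begin{lemma}\label{lem:classical}
For all $v\ge2$, $\eta\in(0,1]$, and $\epsilon>0$,
\begin{align}
0<A_\eta[\MC]&\le\frac{\eta^2(e^\epsilon-1)^2T_v}{2v^2},\\
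0<S_\eta[\MC]&\le\frac{\eta^2(e^\epsilon-1)^2T_v}{4v(v-1)}.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu/(e^\epsilon-1)=e^{-\epsilon}$, Lemmas~\ref{lem:protocol}--\ref{lem:classical} show that both ratios are at least $e^{-2\epsilon}N_v/(2T_v)$. It remains to compare this constant with Eq.~\eqref{eq:f}. Substitution gives
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c}
v&N_v&T_v&\frac32-f(v)\\ \hline
4m&3mv&4m^2&0\\
4m+1&3mv&2m(2m+1)&\frac{3}{2(v+1)}\\
4m+2&(3m+1)v&(2m+1)^2&\frac1v\\
4m+3&(3m+2)v-m&(2m+1)(2m+2)&\frac{6m}{(v-1)(v+3)}
\end{array}
\]
In the first three rows, $N_v/(2T_v)=f(v)$. In the last row,
\[
\frac{N_v}{2T_v}-f(v)=\frac{m^2}{2(m+1)(2m+1)(2m+3)}\ge0.
\]
For $v\ge3$, the entries of the last column lie in $[0,1/4]$, and they tend to zero as $v\to\infty$. This proves the claims about $f$.
\end{proof}

\begin{remark}\label{rem:regular}
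For symmetric testing, it is better not to shorten any edge. Then $W$ counts the pairs of inputs at different vertices, so $W=[3v^2-\ell(4-\ell)]/8$. By Lemmas~\ref{lem:protocol} and~\ref{lem:classical}, $f(v)$ in Eq.~\eqref{eq:mainS} can be replaced by
\[
\frac{W}{T_v}=
\begin{cases}
3/2-2/v^2,&v\equiv2\pmod4,\\
3/2,&\text{otherwise}.
\end{cases}
\]
This raises the worst-case constant from $5/4$ to $13/9$. The configuration is the one that maximizes $W$ at unit diameter, as conjectured by Witsenhausen~\cite{witsenhausen1974} and proved by Benassi and Malagoli~\cite{benassi2008}. We do not use its maximality.
\end{remark}

\subsection{One-Bit Protocols in Higher Dimensions}\label{sec:onebit}

We now replace the Pauli matrices by a larger anticommuting family. Measuring such observables on a maximally entangled state is a device of Tsirelson~\cite{tsirelson1987}. Simplices built from such families also underlie the frames~\cite{fickus2024} used in Yoshida's optimal mechanisms.

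\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
Let $j=\lceil(v-2)/2\rceil$, and first take $d=2^j$. Consider $\sigma_3^{\otimes j}$ together with the operators $\sigma_3^{\otimes(i-1)}\otimes\sigma_a\otimes I^{\otimes(j-i)}$ for $i\in[j]$ and $a\in\{1,2\}$. These are $2j+1$ anticommuting Hermitian unitaries, so their real linear combinations define a map $H$ on $\mathbb R^{2j+1}$ satisfying Eq.~\eqref{eq:clifford}. With the shared state $d^{-1/2}\sum_i|ii\rangle$, the proof of Lemma~\ref{lem:protocol} applies, the server's dimension being $2d$ instead of $4$.

Since $2j+1\ge v-1$, we can take the $\rr_x$ to be the vertices of a centered regular simplex with unit edges. Then $|\rr_h|^2=(v-1)/(2v)$ by Eq.~\eqref{eq:centroid}, and Eqs.~\eqref{eq:pinsker}--\eqref{eq:half} and~\eqref{eq:isometry} give
\begin{equation}\label{eq:simplex}
A_\eta(\Gamma)\ge\frac{v-1}{4v}\eta^2\mu^2,\qquad S_\eta(\Gamma)\ge\frac18\eta^2\mu^2.
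\end{equation}
For larger $d$, keep the same shared state and extend $H$ by zero.

Conversely, Definition~\ref{def:mldp} with $\rho_{UE}=\sigma_{UB}$ shows that every $\epsilon$-MLDP protocol has $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$. By \cite[Thm.~3.3]{yoshida2026}, the suprema of $A_\eta$ and $S_\eta$ over all families of states with this property are $\frac{v-1}{4v}\eta^2\epsilon^2+o(\epsilon^2)$ and $\frac18\eta^2\epsilon^2+o(\epsilon^2)$ as $\epsilon\to0$. These match Eq.~\eqref{eq:simplex} because $\mu/\epsilon\to1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The advantage found by Jung, Nam, and Lee reduces to a comparison of sums of squared distances at unit diameter. For each classical output, the $v$ likelihoods lie on a line, where the sum is at most $\lfloor v^2/4\rfloor$. A qubit provides three dimensions, where a tetrahedron gives about $3v^2/8$. The quotient is the limiting ratio $3/2$.

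We have not tried to optimize the factor $e^{-2\epsilon}$, and the exact formulas of~\cite{jung2026} remain the better tool at moderate privacy levels. Our argument also leaves open their question of the optimal PUTs at a fixed local dimension.

\appendix*

\section{Proof of Lemma~\ref{lem:classical}}

Randomized response, $q(y|x)\propto e^{\epsilon\delta_{x,y}}$ for $y\in[v]$, makes $\omega_0,\omega_1,\ldots,\omega_v$ distinct. Hence both PUTs are positive.

Now let $q$ be any $\epsilon$-LDP channel, write $q_x=q(\cdot|x)$, and discard the outputs that never occur. Then $a_y:=\min_xq_x(y)$ is positive and $\sum_ya_y\le1$. Define a Euclidean norm by $|z|_a^2:=\sum_yz(y)^2/a_y$.

For each $y$, the vector $(q_x(y))_x$ lies in the cube $[a_y,e^\epsilon a_y]^v$. As in the reduction to extremal mechanisms~\cite{kairouz2016,nam2026}, we use that a convex function on a cube is largest at a vertex. At a vertex with $i$ large coordinates, the convex function $\sum_{x<x'}(z_x-z_{x'})^2$ equals $i(v-i)(e^\epsilon-1)^2a_y^2$, and $i(v-i)\le T_v$. Dividing by $a_y$ and summing over $y$, we obtain
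\begin{equation}\label{eq:Wq}
W_q:=\sum_{x<x'}|q_x-q_{x'}|_a^2\le(e^\epsilon-1)^2T_v.
\end{equation}

Let $p,p'$ be distributions with $p(y),p'(y)\ge a_y$ for all $y$. The function $t\mapsto t\log(t/u)-t+u$ and its derivative vanish at $t=u$, and its second derivative is $1/t$. It is therefore at most $(t-u)^2/(2a_y)$ for $t,u\ge a_y$. Summing over $y$ gives
\begin{equation}\label{eq:Dupper}
D(p\Vert p')\le\tfrac12|p-p'|_a^2.
\end{equation}
With $\bar p=(p+p')/2$, Jensen's inequality under $\bar p$ and Eq.~\eqref{eq:Dupper} give, for every $s\in[0,1]$,
\begin{align}
-\log\sum_yp(y)^sp'(y)^{1-s}&\le sD(\bar p\Vert p)+(1-s)D(\bar p\Vert p')\nonumber\\
&\le\tfrac18|p-p'|_a^2.\label{eq:Cupper}
\end{align}

The distributions $\omega_0$ and $\omega_h$ are mixtures of the $q_x$, so Eqs.~\eqref{eq:Dupper} and~\eqref{eq:Cupper} apply to them. They satisfy $\omega_h-\omega_0=\eta(q_h-\omega_0)$ and $\omega_h-\omega_{h'}=\eta(q_h-q_{h'})$. Bounding each minimum by an average, and applying Eq.~\eqref{eq:centroid} to the points $q_x-\omega_0$, we find
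\begin{align}
A_\eta(q)&\le\frac{\eta^2}{2v}\sum_h|q_h-\omega_0|_a^2=\frac{\eta^2W_q}{2v^2},\\
S_\eta(q)&\le\frac{\eta^2}{8}\,\frac{W_q}{\binom v2}=\frac{\eta^2W_q}{4v(v-1)}.
\end{align}
Equation~\eqref{eq:Wq} completes the proof.\hfill$\square$

\end{document}
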